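# Neural network interpolation operators on growing grids: A logarithmic threshold for stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the multivariate neural network interpolation operators activated by B-spline sigmoidal functions of order $s$ are composed along a growing sequence of grids. At each step a grid with $n$ cells per axis is replaced by one with $n+\Delta(n)$ cells, and the new network interpolates the old one. The process is called stable if, for every continuous function, the error tends to zero with the initial mesh size, uniformly in the number of steps. For the ramp function ($s=1$) it is always stable. For $s\ge2$ and constant $\Delta$, the networks collapse to a step function. For $s\ge 2$ and $\Delta$ satisfying a regularity condition, we prove that the process is stable if and only if $\Delta(n)/\log n\to\infty$. When such a $\Delta$ is bounded by a power of $\log n$, the exact order of the error on Lipschitz functions is found. In particular, for $\Delta(n)=\lfloor\lambda\log n\rfloor$, $\lambda\ge1$, and large $n$, it is $\lambda^{-1/(s+2)}$, except for $s=3$, where it is $\lambda^{-1/6}$. We also show that the regularity condition cannot be omitted.

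*Keywords:* Sigmoidal functions; Neural network operators; Multivariate interpolation; Order of approximation; Degree elevation; Rotation number

## 1. Introduction

A neural network (NN) operator assigns to a function $f$ a network whose coefficients are samples of $f$, see, e.g., Cardaliaguet and Euvrard (1992), Anastassiou (1997) and Costarelli and Spigler (2013). NN operators which also *interpolate* were introduced in Costarelli (2014) for one variable, and in Costarelli (2015) for several variables. On the cube $\mathcal R:=[0,1]^d$, to which any box can be reduced, they have the form

$$F_n^s(f,\underline x):=\frac{\sum_{\underline k}f(\underline k/n)\,\Psi_s\big(K(n\underline x-\underline k)\big)}{\sum_{\underline k}\Psi_s\big(K(n\underline x-\underline k)\big)},\qquad K:=\frac{s+1}2,\tag{I}$$

where $\underline k$ runs over $\{0,\dots,n\}^d$. Here $\Psi_s(\underline x):=\phi_s(x_1)\cdots\phi_s(x_d)$, $\phi_s(x):=\sigma_s(x+1/2)-\sigma_s(x-1/2)$, and the sigmoidal function $\sigma_s$ is the primitive of the central B-spline $M_s$. The case $s=1$ gives the ramp function. For every $s$, the error is $O(\omega(f,1/n))$, where $\omega$ is the modulus of continuity. For further results on rates of approximation, see Qian and Yu (2022).

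Suppose now that the samples of $f$ are no longer available, and that the network is enlarged many times, each new network being fitted to the previous one. This produces

$$R_{n,J}f:=F^s_{n_J}\cdots F^s_{n_1}F^s_{n_0}f,\qquad n_0:=n,\quad n_{j+1}:=n_j+\Delta(n_j).\tag{II}$$

Every fit has zero training error, and every grid is finer than the one before. *Does the last network still approximate $f$, however many steps are made?*

Iterates of a fixed positive operator are a classical subject (Kelisky and Rivlin, 1967). The closest work for NN operators is that of Acu and Raşa (2026), on their iteration and the associated Markov chains. The operators (I) are projections, so that their powers are trivial, and everything in (II) comes from the change of grid.

One case of (II) is known. For $s=1$ and $\Delta\equiv1$ the coefficients obey the degree elevation recursion, and $R_{n,J}f$ tends to the Bernstein polynomial of $f$ of degree $n$ as $J\to\infty$, see Prautzsch and Kobbelt (1994). For related urn models see Goldman (1985), and for a convergence criterion for a different generalization of degree elevation see Ait-Haddou (2014). For $s\ge2$, the only estimate that we can extract from earlier work is the sum of the errors of the single steps. For Lipschitz functions it is $O(\sum_j1/n_j)$, and it is infinite even for $\Delta(n)=\lfloor\log n\,\log\log n\rfloor$.

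In this paper the question is answered for $s\ge2$ and for all *regular* rules $\Delta(n)=\lfloor D(\log n)\rfloor$ (Definition 2.6). The answer is affirmative exactly when $\Delta(n)/\log n\to\infty$ (Theorem 2.11). Moreover, if $D$ grows at most polynomially, the worst-case error on Lipschitz functions has, for large $n$, the exact order

$$\Theta_n:=\inf_{U\ge\log n}\left\{\tau(U)^{1/(r+2)}+\Big(\int_{\log n}^U\tau(u)^2\,\frac{du}u\Big)^{1/2}\right\},\qquad \tau:=\min\{1,1/D'\},\tag{III}$$

where $r:=s$ for $s\neq3$, and $r:=4$ for $s=3$ (Theorem 2.10).

The proof represents (II) by a Markov chain similar to the nonlinear urns of Hill et al. (1980). The chain is compared with a differential equation, as is usual in stochastic approximation (Benaïm, 1999). Near the threshold this equation is governed by a family of circle maps, to which we apply the ideas of phase locking and small denominators (Arnold, 1961).

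The results are proved in Section 2, and irregular rules are considered in Section 2.1. Section 3 contains examples, and Section 4 a discussion.

## 2. The main results

In what follows, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ are positive and depend only on $s$, unless otherwise stated. The meaning of "$n$ large" may depend on $s$ and $\Delta$, but not on $J$ or $\underline x$. Moduli of continuity refer to the norm $\|\cdot\|_1$. We put $\alpha:=1/(r+2)$.

**Definition 2.1.** A *rule* is a non-decreasing function $\Delta:\mathbb N^+\to\mathbb N^+$. It is *stable* if $\sup_{J\ge0}\|R_{n,J}f-f\|_\infty\to0$ as $n\to\infty$, for every $f\in C(\mathcal R)$. Its *worst-case error* is

$$\mathcal E_d(n):=\sup\big\{\|R_{n,J}f-f\|_\infty:\ J\ge0,\ \ |f(\underline x)-f(\underline x')|\le\|\underline x-\underline x'\|_1\text{ on }\mathcal R\big\}.$$

We write $\mathcal E:=\mathcal E_1$.

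Recall that $\phi_s=M_{s+1}$ is an even probability density with support $[-K,K]$ and variance $(s+1)/12$. It decreases on $[0,K]$, and $\sum_{k\in\mathbb Z}\phi_s(k)=1$. The numbers $\phi_s(0)$ are non-increasing in $s$, and $\phi_5(0)=11/20$. Set

$$A(z):=\phi_s(K(z-1))=\frac1{s!}\sum_{i=0}^{s+1}(-1)^i\binom{s+1}i(Kz-i)_+^s,$$

$$g(z):=\frac{A(z)}{A(z)+A(1-z)},\qquad \psi(z):=g(z)-z,\qquad 0\le z\le1,\tag{1}$$

and extend $\psi$ to $\mathbb R$ with period 1. Since $g(1-z)=1-g(z)$, the function $\psi$ is odd and has mean zero. For $s=1$ it vanishes identically.

**Lemma 2.2.** *Let $s\ge2$.*

(a) *$\psi\in C^{r-1}(\mathbb R)$, $\psi$ is smooth on each interval $[\frac l{s+1},\frac{l+1}{s+1}]$, $l\in\mathbb Z$, and $\psi^{(r)}$ has at least one jump.*

(b) *The Fourier coefficients satisfy $|\hat\psi(k)|\le C|k|^{-r-1}$. Moreover, $|\hat\psi(q)|\ge cq^{-r-1}$ for all large $q$ in some residue class modulo $s+1$.*

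(c) *$\psi<0$ on $(0,1/2)$. In particular, $|\psi|\le1/2$.*

**Proof.** (a) The function $g$ is piecewise rational, with positive denominator and knots in $\frac1{s+1}\mathbb Z$. It belongs to $C^{s-1}[0,1]$ and has a zero of exact order $s$ at 0. Since $\psi(z)+z=\operatorname{sgn}(z)g(|z|)$ for $|z|<1$, we get $\psi\in C^{s-1}(\mathbb R)$. If $s$ is even, $\psi^{(s)}$ jumps at 0.

Let $s\ge5$ be odd, and put $\tilde A(z):=A(1-z)=A(1+z)$. Denoting jumps at $z=1/K$ by brackets, we have

$$[g^{(s)}]=\frac{\tilde A\,[A^{(s)}]-A\,[\tilde A^{(s)}]}{(A+\tilde A)^2}.$$

The two terms of the numerator have absolute values $K^s(s+1)\phi_s(1)$ and $K^s\binom{s+1}{K+1}/s!$. There are $s-1$ non-zero integers in $(-K,K)$, so

$$(s+1)\phi_s(1)\ge1-\phi_s(0)\ge\frac9{20}>\frac{2^s}{s!}\ge\frac1{s!}\binom{s+1}{K+1}.$$

Hence the jump is not zero.

For $s=3$ the only knots of $\psi$ modulo 1 are $0$ and $1/2$. For $|z|\le1/2$, a direct computation gives

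$$\psi(z)+z=\frac{2z^3}{1-6z^2+8|z|^3},\qquad \psi(\tfrac12+z)+z=\frac{3z-4z^3}{1+12z^2-16|z|^3}.$$

The first function is $C^5$ near 0. The second equals $3z-40z^3+48z|z|^3+O(|z|^5)$, so it is $C^3$ and its fourth derivative jumps.

(b) Let $\kappa_l$ be the jump of $\psi^{(r)}$ at $l/(s+1)$. Integration by parts gives

$$(2\pi ik)^{r+1}\hat\psi(k)=\sum_{l=0}^s\kappa_le^{-2\pi ikl/(s+1)}+O(1/|k|).$$

The sum has period $s+1$ in $k$. It does not vanish identically, since some $\kappa_l\ne0$.

(c) We must prove $H(z)<H(1-z)$ for $0<z<1/2$, where $H(z):=A(z)/z$. The function $\phi_s''$ has the sign pattern $+,-,+$ on $(-K,K)$. This is evident for $s=2$, and for $s\ge3$ it has exactly two zeros there, both simple (Curry and Schoenberg, 1966). Since $(z^2H')'=zA''$, the function $H$ first increases strictly on $(0,1]$, and then possibly decreases. Thus it suffices to show $H(1)>H(1/2)$, for then $H(z)<H(1/2)\le H(1-z)$.

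This inequality reads $\phi_s(0)>2\phi_s(K/2)$. For $s=2$ it is $3/4>9/16$. For $3\le s\le5$ we have $\phi_s(0)\ge11/20$, while $2\phi_s(K/2)\le2\phi_s(1)\le9/20$. For $s\ge6$ we use

$$\frac1{12\,\phi_s(0)^2}\le\frac{s+1}{12},\qquad \frac23\Big(\frac K2\Big)^3\phi_s\Big(\frac K2\Big)\le\frac{s+1}{12},$$

where both left-hand sides are lower bounds for the variance. They give $\phi_s(0)/\phi_s(K/2)\ge(s+1)^{3/2}/8>2$. $\square$

We now give a probabilistic form of (II). Let $y\in[0,1]$ and $my=k+z$, with $k\in\mathbb Z$ and $0\le z<1$. The *rounding of $y$ at level $m$* equals $(k+1)/m$ with probability $g(z)$, and $k/m$ otherwise. It differs from $y$ by at most $1/m$, its mean is $y+\psi(my)/m$, and its variance is at most $1/(4m^2)$.

Given $x\in[0,1]$, let $X_J$ be the rounding of $x$ at level $n_J$. For $j=J-1,\dots,0$, let $X_j$ be the rounding of $X_{j+1}$ at level $n_j$. The weights in (I) are products of the one-dimensional weights $g$ and $1-g$. Therefore

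$$R_{n,J}f(\underline x)=\mathbb E f(\underline X_0),\tag{2}$$

where the coordinates of $\underline X_0$ come from independent chains started at $x_1,\dots,x_d$.

**Lemma 2.3.** *For every $s\ge1$ and every rule,*

$$\mathcal E(n)=\sup_{J,x}\mathbb E|X_0-x|\le\sum_{j\ge0}\frac1{n_j},\qquad \mathcal E_d(n)=d\,\mathcal E(n),\qquad \|R_{n,J}f-f\|_\infty\le2\,\omega(f,d\,\mathcal E(n)).$$

*The rule is stable if and only if $\mathcal E(n)\to0$. If $s=1$, then $\mathcal E(n)\le(2n)^{-1/2}$, and so every rule is stable.*

**Proof.** The two identities follow from (2), the function $\|\cdot-\underline x\|_1$ being extremal at $\underline x$. The bound by $\sum 1/n_j$ is the triangle inequality. The last estimate follows from $\omega(f,\lambda\delta)\le(1+\lambda)\omega(f,\delta)$, and it shows that $\mathcal E(n)\to0$ implies stability. Conversely, stability applied to $x_1$ and $x_1^2$ gives $\sup_{J,x}\mathbb E(X_0-x)^2\to0$. For $s=1$ the chain is a martingale, and $\mathbb E(X_0-x)^2\le\sum_{m\ge n}1/(4m^2)\le1/(2n)$. $\square$

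From now on, $s\ge2$. Put $\Delta_j:=\Delta(n_j)$, $u_j:=\log n_j$, and $a(u):=\Delta_j$ for $u\in[u_j,u_{j+1})$. By a *path* we mean a Lipschitz function $y:[u_0,u_J]\to\mathbb R$ such that

$$\big|a(u)y'(u)-\psi\big(a(u)y(u)\big)\big|\le e^{-u/4}\quad\text{a.e.}\tag{3}$$

Note that the chain runs in the direction of decreasing $u$.

**Lemma 2.4.** *Assume that $\Delta(m)\le m^{1/20}$ for large $m$, and let $n$ be large. For all $J$ and $x$, with probability at least $1-Cn^{-1/3}$ there is a path with $|y(u_J)-x|\le1/n_J$ and $|y(u_0)-X_0|\le n^{-1/3}$. Consequently:*

(a) *if $|y(u_0)-y(u_J)|\le\delta$ for every $J$ and every path, then $\mathcal E(n)\le\delta+Cn^{-1/3}$;*

(b) *if $\delta\le1$ and, for some $J$ and $x$, every path with $|y(u_J)-x|\le1/n_J$ satisfies $y(u_0)\ge x+\delta$, then $\mathcal E(n)\ge\mathbb EX_0-x\ge\delta-Cn^{-1/3}$.*

**Proof.** For $j<J$ the number $n_{j+1}X_{j+1}$ is an integer, and so $\psi(n_jX_{j+1})=-\psi(\Delta_jX_{j+1})$. Hence

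$$\xi_j:=X_j-X_{j+1}+\psi(\Delta_jX_{j+1})/n_j,\qquad j=J-1,\dots,0,$$

are martingale differences with $\mathbb E\xi_j^2\le1/(4n_j^2)$. Let $S_j:=\sum_{i=j}^{J-1}\xi_i$. By Kolmogorov's maximal inequality for martingales,

$$\mathbb P\Big(\max_{j:\,n_j\ge N}|S_j|>(2N)^{-1/3}\Big)\le CN^{-1/3}.$$

Summing over $N=n,2n,4n,\dots$, we see that $|S_j|\le n_j^{-1/3}$ for all $j$, with probability at least $1-Cn^{-1/3}$.

On this event, put $y(u_j):=X_j-S_j$ and interpolate linearly. Then $y(u_{j+1})-y(u_j)=\psi(\Delta_jX_{j+1})/n_j$, while $u_{j+1}-u_j=\log(1+\Delta_j/n_j)$. Thus, on $(u_j,u_{j+1})$,

$$\Delta_jy'=\psi(\Delta_jX_{j+1})+O(\Delta_j/n_j),\qquad |y-X_{j+1}|\le2n_j^{-1/3}.$$

The left-hand side of (3) is therefore at most $C\Delta_jn_j^{-1/3}\le Cn_j^{-17/60}\le e^{-u/4}$. Statements (a) and (b) follow, since $|X_0-x|\le1$. $\square$

We can now describe what happens if the same number of nodes is added on each axis at every step.

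**Theorem 2.5.** *Let $s\ge2$ and $\Delta\equiv a$. Let $Q$ be one of the $a^d$ open cubes of side $1/a$ into which $\mathcal R$ is divided, and let $\underline c_Q$ be its center. For every $f\in C(\mathcal R)$,*

$$R_{n,J}f(\underline x)\longrightarrow f(\underline c_Q)\qquad\text{as } n\to\infty\text{ and }J/n\to\infty,$$

*uniformly on compact subsets of $Q$.*

**Proof.** Fix a small $\varepsilon>0$ and an integer $l$, and let $ax-l\in[2\varepsilon,1-2\varepsilon]$. For the path of Lemma 2.4, the function $\theta:=ay-l$ satisfies $|\theta'-\psi(\theta)|\le n^{-1/4}$, and $\theta(u_J)\in[\varepsilon,1-\varepsilon]$ for large $n$. By Lemma 2.2(c), there is $\eta=\eta(\varepsilon)>0$ with the following property for large $n$: as $u$ decreases, $\theta$ moves towards $1/2$ with speed at least $\eta$ whenever $\varepsilon\le|\theta-1/2|\le1/2-\varepsilon$. Since $u_J-u_0=\log(1+aJ/n)\to\infty$, eventually $|\theta(u_0)-1/2|\le\varepsilon$. Thus $X_0\to(l+1/2)/a$ in probability, locally uniformly in $x$, and (2) gives the result. $\square$

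Next we let the increments grow.

**Definition 2.6.** A rule is *regular* if $\Delta(n)=\lfloor D(\log n)\rfloor$ for large $n$, where $D$ is a $C^2$ function on a half-line such that:

(D1) $D(u)\to\infty$, and $D'$ is positive and monotone;

(D2) the limit $\beta:=\lim_{u\to\infty}uD''(u)/D'(u)$ exists in $[-1,\infty]$.

We put $\tau:=\min\{1,1/D'\}$ and $\tau_\infty:=\lim_{u\to\infty}\tau(u)$.

Let $\beta<\infty$. Integration of (D2) and l'Hôpital's rule give, as $u\to\infty$,

$$D'(u)=u^{\beta+o(1)},\qquad \frac{D'(\lambda u)}{D'(u)}\to\lambda^\beta\quad(\lambda>0),\qquad \frac{uD'(u)}{D(u)}\to\beta+1.\tag{4}$$

In particular, Lemma 2.4 applies. For large $n$ we have $u_{j+1}-u_j\le e^{-u_{j+1}/2}$, and hence $\Delta_{j+1}-\Delta_j\in\{0,1\}$. For an integer $a>\Delta_0$, let $v_a$ be the first $u_j$ with $\Delta_j=a$. Then

$$a(u)=a\ \text{ on }[v_a,v_{a+1}),\qquad 0\le v_a-D^{-1}(a)\le e^{-v_a/2}.\tag{5}$$

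We call $[v_a,v_{a+1}]$ the *stage* $a$. The first lower bound comes from points which follow the moving centers $(l+1/2)/a$ of Theorem 2.5. Let $\mu:=\frac13\min_{[1/8,3/8]}|\psi|$, so that $0<\mu<1/4$.

**Lemma 2.7.** *Let the rule be regular with $\beta<\infty$, and let $n$ be large. Suppose that $0<t\le1$, $\mu t\Delta_0\ge8$, and $D'\le1/t$ on $[\log n,D^{-1}(4\Delta_0)]$. Then $\mathcal E(n)\ge\mu t/4$.*

**Proof.** Put $b:=4\Delta_0$, $l:=\lfloor\mu t\Delta_0\rfloor-1$ and $x:=(l+1/2)/b$. Choose $J$ with $u_J=v_b$, and let $y$ be a path with $|y(u_J)-x|\le1/n_J$. Note that $\mu t\ge8n^{-1/20}$. By (5), each stage $a$ with $\Delta_0<a<b$ has length at least $t-n^{-1/2}\ge t/2$. We claim that

$$a\,y(v_a)\ge l+\tfrac18+\mu t,\qquad \Delta_0<a\le b.$$

This holds for $a=b$. If it holds for $a+1$, where $a\ge\Delta_0$, then

$$a\,y(v_{a+1})\ge l+\frac18+\mu t-\frac{l+1}{a+1}\ge l+\frac18.$$

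As $u$ decreases from $v_{a+1}$, (3) shows that $ay(u)$ increases with speed at least $2\mu$ whenever it lies in $[l+1/8,l+3/8]$. This proves the claim for $a$ if $a>\Delta_0$. For $a=\Delta_0$ it gives $y(u_0)\ge l/\Delta_0\ge3\mu t/4$. Since $x\le\mu t/4$, Lemma 2.4(b) completes the proof. $\square$

When the stages are short, many of them must be considered together. Let $\Phi_t$ be the flow of $\theta'=\psi(\theta)$. Uniformly for $0<t\le1$,

$$\Phi_t(\theta)-\theta=t\psi(\theta)+O(t^2),\qquad|\Phi_t(\theta)-\theta|\le t/2.\tag{6}$$

The map $T_{t,x}(\theta):=\Phi_t(\theta)+x$ is an increasing homeomorphism of $\mathbb R$ which commutes with integer translations. We use the following standard facts (Katok and Hasselblatt, 1995, Chapter 11). The *rotation number* $\rho_t(x):=\lim_{L\to\infty}(T_{t,x}^L(\theta)-\theta)/L$ exists, is independent of $\theta$, and is continuous and non-decreasing in $x$. It satisfies

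$$|T_{t,x}^L(\theta)-\theta-L\rho_t(x)|\le1,\qquad L\in\mathbb N^+,\tag{7}$$

and it equals $p/q$ if $T_{t,x}^q(\theta)=\theta+p$ for some $\theta$.

Put $V_t(x):=\rho_t(x)-x$. By (6), along any orbit $\theta_k:=T^k_{t,x}(\theta_0)$,

$$V_t(x)=\frac tL\sum_{k<L}\psi(\theta_k)+O(t^2)+o(1),\qquad L\to\infty.\tag{8}$$

**Lemma 2.8.** *There are $c_0,t_1\in(0,1)$, depending only on $s$, with the following properties.*

(a) *If $0<t\le1$ and $t\le x\le c_0t^\alpha$, then $V_t(x)\le-c\,t^2/x$.*

(b) *For each $t_*\in(0,t_1]$ there is an integer $q\ge c\,t_*^{-\alpha}$ such that $\rho_t(x)=p/q$ whenever $0<t\le t_*$, $p\in\mathbb Z$ and $|x-p/q|\le t^2$.*

(c) *Each interval $I$ of length $\delta\in(0,1]$ contains a set $G$ of measure at least $\delta/2$ such that $|V_t(x)|\le Ct^2/\delta$ whenever $0<t\le1$ and $|x-x_*|\le t$ for some $x_*\in G$.*

**Proof.** (a) Let $P$ be a periodic primitive of $\psi$, let $B_i(\cdot)$ be the Bernoulli polynomials, and put

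$$h:=\sum_{i=0}^r\frac{B_i(0)}{i!}\,x^iP^{(i)}.$$

By Lemma 2.2(a), $h$ is periodic and Lipschitz, and $h'=\psi+O(x)$ a.e. The Euler–Maclaurin formula on $[\theta,\theta+x]$ reads

$$h(\theta+x)-h(\theta)-x\psi(\theta)=\frac{x^{r+1}}{r!}\int_0^1B_r(1-z)\,\psi^{(r)}(\theta+xz)\,dz.$$

Since $B_r$ has mean zero, the right-hand side is $O(x^{r+1}\Omega(\theta))$, where $\Omega(\theta)$ is the variation of $\psi^{(r)}$ on $[\theta,\theta+x]$. Moreover, by (6) and $t\le x$,

$$h(\theta_{k+1})-h(\theta_k+x)=\big(\Phi_t(\theta_k)-\theta_k\big)\big(\psi(\theta_k)+O(x)\big)=t\psi(\theta_k)^2+O(tx).$$

Therefore

$$h(\theta_{k+1})-h(\theta_k)=x\psi(\theta_k)+t\psi(\theta_k)^2+O\big(tx+x^{r+1}\Omega(\theta_k)\big).\tag{9}$$

The steps $\theta_{k+1}-\theta_k$ lie in $[x/2,3x/2]$. Hence no point belongs to more than three of the intervals $[\theta_k,\theta_k+x]$, and $\sum_{k<L}\Omega(\theta_k)\le C(Lx+1)$. For the same reason, if $c_0$ is small, at least a fixed proportion of the points $\theta_k$ lie in $[1/8,3/8]+\mathbb Z$. Thus $\sum_{k<L}\psi(\theta_k)^2\ge cL$ for large $L$.

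Now sum (9) over $k<L$. The left-hand side remains bounded, and (8) yields

$$V_t(x)\le-c\frac{t^2}x+C(t^2+tx^{r+1})=-\frac{t^2}x\Big(c-Cx-C\frac{x^{r+2}}t\Big).$$

Since $x\le c_0$ and $x^{r+2}/t\le c_0^{r+2}$, it suffices to take $c_0$ small.

(b) If $|x-p/q|\le t^2$, then $T_{t,x}^k(\theta)=\theta+kp/q+O(kt)$. By (6),

$$T_{t,x}^q(\theta)-\theta-p=t\sum_{k<q}\psi(\theta+kp/q)+O(q^2t^2).$$

As a function of $\theta$, the sum has mean zero, and its $q$-th Fourier coefficient is $q\hat\psi(q)$, whether or not $p$ and $q$ are coprime. Its maximum is therefore at least $q|\hat\psi(q)|/2$, and its minimum at most $-q|\hat\psi(q)|/2$. Let $q$ be a large member of the residue class in Lemma 2.2(b). Then the left-hand side changes sign, and so has a zero, provided that $t\le c_1q^{-r-2}$ with a suitable constant $c_1$. For $t_1$ small, the largest $q$ in that class with $t_*\le c_1q^{-r-2}$ has the required properties.

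(c) Put $W(x):=\sum_{k\ge1}k^{-2}/\operatorname{dist}(kx,\mathbb Z)\ge1$. On any interval of length 1, the function $\operatorname{dist}(kx,\mathbb Z)$ is uniformly distributed in $[0,1/2]$. Hence

$$\int_IW^{2/3}\le\sum_{k\ge1}k^{-4/3}\int_I\operatorname{dist}(kx,\mathbb Z)^{-2/3}dx\le C\delta^{1/3}.$$

By Chebyshev's inequality, $G:=\{x\in I:W(x)\le C'/\delta\}$ has measure at least $\delta/2$, if $C'$ is a large constant. For $x_*\in G$, define

$$h(\theta):=\sum_{k\ne0}\frac{\hat\psi(k)\,e^{2\pi ik\theta}}{e^{2\pi ikx_*}-1}.$$

Since $|\hat\psi(k)|\le C|k|^{-3}$, we have $|h'|\le CW(x_*)\le C/\delta$. Also, $h(\theta+x_*)-h(\theta)=\psi(\theta)$. If $|x-x_*|\le t$, then $\theta_{k+1}=\theta_k+x_*+O(t)$, and so $h(\theta_{k+1})-h(\theta_k)=\psi(\theta_k)+O(t/\delta)$. Summing and using (8), we obtain the assertion. $\square$

The next lemma shows that paths move slowly, with velocity given by $V$. Assume that $\beta=0$ and $\tau_\infty<1$. Let $m_0$ be the least positive integer with $m_0^2>\Delta_0$. For $m\ge m_0$, put

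$$w_m:=v_{m^2},\qquad t_m:=\tau(w_m).$$

We call $[w_m,w_{m+1}]$ the *block* $m$, and $[u_0,w_{m_0}]$ the *initial block*, to which we assign the index $m_0-1$. By (4) and (5), $w_m=m^{2+o(1)}$ and $t_m=m^{o(1)}$. In particular,

$$m\,t_m^2\to\infty\quad(m\to\infty),\qquad m_0\,\tau(u_0)^2\to\infty\quad(n\to\infty),\tag{10}$$

the first limit being uniform in $n$.

**Lemma 2.9.** *Let the rule be regular with $\beta=0$ and $\tau_\infty<1$, and let $n$ be large. The integral of $\tau(u)^2/u$ over the block $m\ge m_0$ is $\asymp t_m^2/m$, and over the initial block it is $O(1/m_0)$. Any path $y$ varies by $O(1/m)$ within the block $m\ge m_0-1$. Put $y_m:=y(w_m)$. If $m\ge m_0$ and $w_{m+1}\le u_J$, there is $x_m=y_m+O(1/m)$ such that*

$$\big|(m+1)^2y_{m+1}-m^2y_m-(2m+1)\rho_{t_m}(x_m)\big|\le1,\tag{11}$$

*and consequently*

$$y_{m+1}-y_m=\frac{2m+1}{(m+1)^2}V_{t_m}(x_m)+O(m^{-2}).\tag{12}$$

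**Proof.** For large $u$ we have $\tau=1/D'$, and so $(D^{-1})'=\tau\circ D^{-1}$. By (D2) and (4), the logarithmic derivative of $\tau\circ D^{-1}$ at $a$ is $o(1/a)$. Together with (5), this gives $\tau=t_m(1+O(1/m))$ on the block $m$, and

$$v_{a+1}-v_a=t_m\big(1+O(1/m)\big),\qquad m^2\le a<(m+1)^2.\tag{13}$$

Thus $w_{m+1}-w_m\asymp mt_m$, while $w_m\asymp m^2t_m$ by (4). The estimate of the integral follows. So does that of the variation of $y$, because $|y'|\le1/a(u)$. The initial block meets at most $2m_0$ stages and is treated in the same way.

Put $\vartheta_a:=a\,y(v_a)$. On the stage $a$, the function $ay$ solves $\theta'=\psi(\theta)$ up to an error $e^{-u/4}\le1/m$. By Gronwall's inequality and (13),

$$\vartheta_{a+1}=a\,y(v_{a+1})+y(v_{a+1})=\Phi_{t_m}(\vartheta_a)+y_m+O(1/m).$$

This means that $T_{t_m,y_m-\eta}(\vartheta_a)\le\vartheta_{a+1}\le T_{t_m,y_m+\eta}(\vartheta_a)$, with $\eta=C/m$. These maps are increasing, so we can iterate $L=2m+1$ times. By (7),

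$$L\rho_{t_m}(y_m-\eta)-1\le\vartheta_{(m+1)^2}-\vartheta_{m^2}\le L\rho_{t_m}(y_m+\eta)+1.$$

The continuity of $\rho_{t_m}$ gives (11). Finally, (12) follows from (11) and $(2m+1)(x_m-y_m)=O(1)$. $\square$

We can now prove the main theorem.

**Theorem 2.10.** *Let $s\ge2$, and let $\Delta$ be a regular rule with $\beta<\infty$. For all large $n$ and all $d\ge1$,*

$$c\,d\,\Theta_n\le\mathcal E_d(n)\le C\,d\,\Theta_n,$$

*where $\Theta_n$ is defined in (III), and $c,C>0$ depend only on $s$ and $\beta$.*

**Proof.** By Lemma 2.3 we may assume $d=1$. Put $\Sigma(U):=\int_{u_0}^U\tau(u)^2\,du/u$, so that $\Theta_n=\inf_U\{\tau(U)^\alpha+\Sigma(U)^{1/2}\}\le1$. Fix $\tau_0\in(0,t_1/2]$, depending only on $s$, such that $\tau_0^{\alpha-1}\ge40/c_0$. If $\beta<0$ then $\tau_\infty=1$, so the following cases are exhaustive.

*Case 1: $\tau_\infty\ge\tau_0$.* Here $\Theta_n\asymp1$ and $\mathcal E(n)\le1$. Lemma 2.7 with $t=\tau_0/2$ gives $\mathcal E(n)\ge c$.

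*Case 2: $\beta>0$.* In this case the constants may depend on $\beta$. Letting $U\to\infty$ in (III), we get $\Theta_n\le C\tau(u_0)$. Considering separately $U\le2u_0$ and $U\ge2u_0$, we get $\Theta_n\ge c\tau(u_0)$.

At most $1+N/\Delta(N)$ of the numbers $n_j$ lie in $[N,2N)$. Hence, for any regular rule and large $n$, Lemma 2.3 gives

$$\mathcal E(n)\le\sum_{l\ge0}\Big(\frac1{2^ln}+\frac1{\Delta(2^ln)}\Big)\le\frac2n+\frac2{D(u_0)}+C\int_{u_0}^\infty\frac{du}{D(u)}.\tag{14}$$

By (4), this is $O(u_0/D(u_0))=O(\tau(u_0))$. For the lower bound we use Lemma 2.7 with $t=\tau(4u_0)\asymp\tau(u_0)$. Its assumptions hold, because $D'$ is non-decreasing, $D(4u_0)\ge4D(u_0)$ for large $n$, and $t\Delta_0\asymp u_0\to\infty$.

*Case 3: $\beta=0$ and $\tau_\infty<\tau_0$.* Since $\tau$ is monotone and convergent, for large $n$ we have

$$\tau(u)<\tau_0,\qquad\tau(v)\le2\tau(u),\qquad v\ge u\ge u_0.\tag{15}$$

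Fix $\lambda$ with $\sqrt{\log\lambda}=40/c_0$. By (4), $\tau\ge\tau(u_0)/2$ on $[u_0,\lambda u_0]$ for large $n$. Using the first term of (III) for $U\le\lambda u_0$, and the second for $U\ge\lambda u_0$, we obtain

$$\Theta_n\ge20\,\tau(u_0)/c_0.\tag{16}$$

By (10) and (16), both $1/m_0$ and $n^{-1/3}$ are $o(\Theta_n^2)$.

*The upper bound.* Fix $U\ge u_0$. We prove that

$$\mathcal E(n)\le C\big(\Sigma(U)^{1/2}+\tau(U)^\alpha+1/m_0+n^{-1/3}\big).\tag{17}$$

Since $\mathcal E(n)\le1$, we may assume that $\Sigma(U)$ is smaller than a suitable constant. Let $y$ be any path. We estimate its displacement before and after $U$.

First consider $[u_0,U']$, where $U':=\min\{U,u_J\}$. If $w_{m_0}>U'$, the displacement is $O(1/m_0)$. Otherwise, let $M$ be the largest index with $w_M\le U'$, and put $\delta:=\min\{1,|y_M-y_{m_0}|\}$. If $\delta>0$, take an interval $I$ of length $\delta$ between $y_{m_0}$ and $y_M$, and the set $G\subset I$ of Lemma 2.8(c). The segments with endpoints $y_m,y_{m+1}$, $m_0\le m<M$, cover $G$. If one of them contains a point $x_*\in G$, then $|x_m-x_*|\le C/m\le t_m$ by (10). By (12), its length is then at most $Ct_m^2/(m\delta)+Cm^{-2}$. Summing these lengths, we get

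$$\frac\delta2\le\frac{C\,\Sigma(U)}\delta+\frac C{m_0}.$$

Hence $\delta\le C\Sigma(U)^{1/2}+C/m_0<1$, and so $|y(U')-y(u_0)|\le C\Sigma(U)^{1/2}+C/m_0$.

Now consider $[U,u_J]$, if $U<u_J$. Let $q$ be given by Lemma 2.8(b) with $t_*=2\tau(U)$. By (15), $t_m\le t_*$ whenever $w_m\ge U$. As $u$ increases from $U$, the path moves by at most $1/q$ until it first meets a point $p/q$, $p\in\mathbb Z$. We show that from then on it remains close to this point.

Put $z_m:=m^2|y_m-p/q|$. At the first $w_m$ after the meeting, if there is one, Lemma 2.9 gives $z_m\le C_1m$, with a constant $C_1\ge1$. Whenever $z_m\le C_1m$ and $w_{m+1}\le u_J$, we have $|x_m-p/q|\le C/m\le t_m^2$ by (10). Thus $\rho_{t_m}(x_m)=p/q$, and (11) gives

$$z_{m+1}\le z_m+1\le C_1(m+1).$$

By induction, the path stays within $C/m_0$ of $p/q$. Therefore $|y(u_J)-y(U)|\le C\tau(U)^\alpha+C/m_0$.

Lemma 2.4(a) now gives (17). Taking the infimum over $U$, we obtain $\mathcal E(n)\le C\Theta_n$.

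*The lower bound.* We have $\Sigma(\infty)\ge\Theta_n^2$. Indeed, if $\Sigma(\infty)$ is finite, then $\tau_\infty=0$ and we can let $U\to\infty$ in (III). Hence there is $U$ with $\Sigma(U)=\Theta_n^2/4$. The definition of $\Theta_n$ then gives $\tau^\alpha\ge\Theta_n/2$ on $[u_0,U]$. Put $\delta:=c_0\Theta_n/10$. By (15) and (16),

$$t_m\le\delta<5\delta\le c_0t_m^\alpha\qquad\text{whenever }w_m\le U.\tag{18}$$

Each block contributes $O(1/m_0)=o(\Theta_n^2)$ to $\Sigma$. So there is a largest index $M>m_0$ with $w_M\le U$, and by Lemma 2.9,

$$\sum_{m_0\le m<M}\frac{t_m^2}m\ge c\,\Theta_n^2.\tag{19}$$

Choose $x:=2\delta$ and $J$ with $u_J=w_M$, and let $y$ be a path with $|y_M-x|\le1/n_J$. If $y_{m+1}\in[3\delta/2,4\delta]$, then $x_m\in[\delta,5\delta]$. In this case (18), Lemma 2.8(a), (12) and (10) give

$$y_m-y_{m+1}\ge\frac{c\,t_m^2}{m\delta}-\frac C{m^2}\ge\frac{c\,t_m^2}{2m\delta}>0.$$

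Thus the sequence $y_M,y_{M-1},\dots,y_{m_0}$ increases at every step which starts in $[3\delta/2,4\delta]$, and all its steps are $O(1/m_0)=o(\delta)$. If it ever exceeds $4\delta$, it remains above $3\delta$ afterwards. If it does not, (19) gives $y_{m_0}-y_M\ge c\Theta_n^2/\delta\ge c\Theta_n$. In both cases $y(u_0)-x\ge c\Theta_n$, and Lemma 2.4(b) completes the proof. $\square$

**Theorem 2.11.** *Let $s\ge2$ and $d\ge1$. A regular rule is stable if and only if*

$$\lim_{n\to\infty}\frac{\Delta(n)}{\log n}=\infty.$$

**Proof.** By l'Hôpital's rule, the condition is equivalent to $\tau_\infty=0$. If $\beta<\infty$, then $\inf_{U\ge u_0}\tau(U)^\alpha\le\Theta_n\le\tau(u_0)^\alpha$, and so $\Theta_n\to\tau_\infty^\alpha$. The result follows from Theorem 2.10 and Lemma 2.3. If $\beta=\infty$, then $D(u)\ge u^2$ for large $u$. In this case the condition holds, and the rule is stable by (14). $\square$

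### 2.1. Irregular rules

Under a regular rule with $\beta<\infty$, the increments pass through every large integer. If they are allowed to jump, stability is compatible with arbitrarily slow growth.

**Theorem 2.12.** *Let $s\ge2$. Let $\Delta$ be an unbounded rule whose values are powers of 2, with $\Delta(n)\le n^{1/20}$ for large $n$. Then $\mathcal E_d(n)\le Cd/\Delta(n)$ for large $n$. In particular, $\Delta$ is stable.*

**Proof.** Consider a path on an interval where $a(u)=a$ is constant. By (3) and Lemma 2.2(c), for large $n$ the function $ay(u)$ cannot cross a point of $1/4+\mathbb Z$ upwards, nor a point of $3/4+\mathbb Z$ downwards, as $u$ increases. Hence $y$ is displaced by at most $1/a$. Summing over the powers $a\ge\Delta(n)$ of 2, we get a total of at most $2/\Delta(n)$. Now apply Lemmas 2.4(a) and 2.3. $\square$

## 3. Examples

The table compares the sum of the one-step errors with the exact order given by Theorem 2.10, for $s\ge2$ and large $n$. Integer parts are understood.

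| $\Delta(n)$ | order of $\sum_j1/n_j$ | order of $\mathcal E(n)$ |
|---|---|---|
| $(\log n)^\gamma$, $0<\gamma<1$ | $\infty$ | $1$ |
| $\lambda\log n$, $\lambda\ge1$ | $\infty$ | $\lambda^{-1/(r+2)}$ |
| $\log n\,(\log\log n)^\gamma$, $0<\gamma\le1$ | $\infty$ | $(\log\log n)^{-\max\{\gamma/(r+2),\,\gamma-1/2\}}$ |
| $\log n\,(\log\log n)^\gamma$, $\gamma>1$ | $(\log\log n)^{1-\gamma}$ | $(\log\log n)^{1/2-\gamma}$ |
| $(\log n)^\gamma$, $\gamma>1$ | $(\log n)^{1-\gamma}$ | $(\log n)^{1-\gamma}$ |

The first and last rows are Cases 1 and 2 of the proof. In the second row $\tau\equiv1/\lambda$ and $\beta=0$, so the constants do not depend on $\lambda$. The error which persists as $n\to\infty$ has order $\lambda^{-1/4}$ for $s=2$, $\lambda^{-1/6}$ for both $s=3$ and $s=4$, and $\lambda^{-1/7}$ for $s=5$.

In the third and fourth rows $\tau(u)\sim(\log u)^{-\gamma}$. With $z:=\log\log n$, formula (III) becomes

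$$\Theta_n\asymp\inf_{Z\ge z}\Big\{Z^{-\gamma\alpha}+\Big(\int_z^Z\zeta^{-2\gamma}d\zeta\Big)^{1/2}\Big\}\asymp\min\{z^{-\gamma\alpha},z^{1/2-\gamma}\},$$

with constants depending also on $\gamma$. For the lower estimate, distinguish $Z\le2z$ from $Z\ge2z$. For the upper one, take $Z=z$ or, if $\gamma>1/2$, let $Z\to\infty$.

Finally, the rule $\lfloor\log n\rfloor$ is unstable. If its values are rounded *down* to powers of 2, it becomes stable, with $\mathcal E(n)=O(1/\log n)$, by Theorem 2.12.

## 4. Discussion and conclusions

The operators $F_n^s$ all interpolate, and they satisfy error estimates of the same order. Repeated enlargement separates them. The ramp operator reproduces affine functions, so the displacements in (2) have mean zero. For $s\ge2$ each displacement has a small bias, and the biases of nearly equal grids add up. The resulting loss is already visible on $f(\underline x)=x_1$, since all our lower bounds come from Lemma 2.4(b).

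Above the threshold, the finite smoothness of the B-splines is what limits the loss. The jump of $\psi^{(r)}$ produces Fourier coefficients of size $q^{-r-1}$, and these turn the points $p/q$ into barriers once $\tau\le cq^{-r-2}$. A smoother activation function gives weaker barriers, and hence a worse exponent. The cubic case is exceptional because its only knots, $0$ and $1/2$, are centers of symmetry of $\psi$, where the jump of the third derivative cancels.

We have not determined the exact order of the error for regular rules with $\beta=\infty$, nor characterized stability for arbitrary rules. Theorem 2.12 shows that such a characterization cannot depend on the order of growth of $\Delta$ alone.
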